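# Bit for Bit: Optimal Ranking under Continuous Pairwise Parity Reveals the Sensitive Attribute

Claude

*Autonomous unpublished manuscript*

## Abstract

Continuous Pairwise Parity (CPP) calls a ranking fair when its Kendall correlation with a continuous sensitive attribute is small. Ferrara et al. introduced this notion and asked for the fair ranking closest to the score order in score-weighted Kemeny distance. We show that solving this problem accurately forces the ranking to disclose the attribute. For every population with bounded scores in which fairness has a positive cost, the least mutual information between position and attribute, among fair rankings within $\varepsilon$ of the optimum, is $(1+o(1))\log_2(1/\varepsilon)$ bits. In an exact optimum, almost every position leaves at most two possible attribute values. The lower bound extends to finite instances and holds for every algorithm. For smooth populations and small corrections, we determine the trade-off among fairness, cost and segregation exactly. One sorting pass, Helix Sort, is asymptotically optimal, and avoiding segregation multiplies the cost by $5/4$. We also disprove the conjecture that Fair Bubble Sort is a 2-approximation.

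## 1 Introduction

A fairness constraint on a ranking is meant to weaken the link between a person's position and an attribute such as age or income. Ferrara, Vitale, Miyauchi and Bonchi [1] proposed to do this without forming groups, by bounding the Kendall correlation between the two. Their algorithm, Fair Bubble Sort (FBS), meets the bound with the fewest inversions. They also pose a weighted problem, in which an inversion costs the score gap of its two items.

Kendall correlation detects only monotone dependence, as [1] points out. Its experiments nevertheless suggest that enforcing CPP reduces other kinds of dependence too. What kind of ranking, then, does the weighted problem select?

We prove that it selects rankings from which the attribute can be read. Cut the ranking into $m$ equal pages and the attribute into $m$ equal bins. The mutual information between page and bin is at most $\log m$, the value obtained by sorting on the attribute. Whenever fairness has a positive cost, every optimal fair ranking of a population attains $(1-o(1))\log m$. For a smooth population, the original score ranking has bounded mutual information. The optimal repair therefore removes a correlation by creating unbounded dependence.

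**Paper Contributions.**

1. We prove a sharp disclosure law: each halving of the optimality gap costs asymptotically one bit of the attribute (Theorem 2). Beyond bounded scores, no assumption is made on the population. The lower bound also holds on finite instances (Corollary 1).
2. We show that an optimum admits at most two attribute values at almost every position, and that two can occur (Theorem 1).
3. For smooth populations we find the leading term of the fairness–cost frontier at every level of segregation, and a sorting rule that attains it (Theorem 3). Disclosure persists however small the correction is (Corollary 2).
4. We show that weighted FBS can cost $\Omega(\sqrt n)$ times the optimum, which refutes the conjecture of [1] (Proposition 1).

## 2 Related Work

**Pairwise Fairness.** CPP extends pairwise statistical parity [2, 3]. Vogel et al. [4] show that a score can satisfy a pairwise constraint and still be unfair at particular thresholds, and [1, Appendix B] describes a non-monotone bias that CPP misses. Singh et al. [5] show that score-based rules can miss the best utility–fairness trade-offs. Other work penalizes general dependence on a continuous attribute [6], or removes dependence by quantile repair [7].

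**Extremal Rank Correlations.** When the score equals the attribute percentile, the weighted problem asks for the extreme Spearman correlation at a given Kendall correlation. Schreyer, Paulin and Trutschnig [8] solved that case, sharpening Durbin and Stuart [9]. Their extremal rankings reverse consecutive blocks. This is the closest structural result, but in that setting position already determines the attribute before any repair. Completely dependent copulas are dense [10], so the existence of some nearly optimal ranking that discloses the attribute is to be expected.

**From Examples to Necessity.** Our results concern all nearly optimal rankings of an arbitrary population. The proofs borrow several ideas. Our local rearrangement uses non-transitive dice [11], in the manner of Goh's condition in optimal control [12]. The sum over scales follows the local entropy averages of Hochman and Shmerkin [13]. Our segregation index is a circular relative of Chatterjee's coefficient [14], built on Watson's kernel [15]. The key used by Helix Sort has the form of dither modulation in watermarking [16].

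## 3 Preliminaries

There are $n$ items, with scores $s(u)\in[0,1]$ and distinct attribute values $a(u)$. For a ranking $r$, let $\tau(r)$ be its Kendall correlation with the attribute. Its **cost** is
$$D(r)=\frac1{n^2}\sum_{\{u,v\}\text{ inverted}}|s(u)-s(v)|,$$
where inversions are relative to the score order. This is the weighted Kemeny distance of [1] up to normalization.

**Problem 1** ([1]). Given $\theta\in[0,1]$, minimize $D(r)$ subject to $|\tau(r)|\le\theta$.

The fairness threshold of [1] is $\psi=1-\theta$. Rankings that meet the constraint are *feasible*, and $D_n^*$ is the optimal cost.

**Populations.** A *population* is the law of a pair $(S,Y)\in[0,1]^2$, where $S$ is the score and the attribute percentile $Y$ is uniform. A *ranking* is a uniform variable $T\in[0,1]$ jointly distributed with $(S,Y)$, with $T=1$ at the top. We identify rankings with joint laws, so they can be mixed. With tildes denoting an independent copy, set
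$$\tau(T)=\mathbb E\big[\operatorname{sgn}(T-\tilde T)\operatorname{sgn}(Y-\tilde Y)\big],\qquad U(T)=\mathbb E[ST],$$
$$D(T)=\tfrac12\,\mathbb E\big[|S-\tilde S|\,\mathbf 1\{(S-\tilde S)(T-\tilde T)<0\}\big].$$
Let $X$ be the ranking by score, with ties broken at random. The quantity $\mathbb E[(S-\tilde S)\operatorname{sgn}(T-\tilde T)]$ equals both $4U(T)-2\mathbb ES$ and $\mathbb E|S-\tilde S|-4D(T)$. Hence
$$D(T)=U(X)-U(T).\tag{1}$$

Let $\mu_T$ be the law of $(T,Y)$ and $C_T$ its distribution function. The standard identities $\tau(T)=4\int C_T\,d\mu_T-1$ and $\int C_T\,d\mu_{T'}=\int C_{T'}\,d\mu_T$ [17, Section 5.1] give
$$\tau(T')-\tau(T)=4\int(C_{T'}-C_T)\,d(\mu_{T'}+\mu_T)=4\int(C_{T'}+C_T)\,d(\mu_{T'}-\mu_T).\tag{2}$$
Both $\tau$ and $U$ are continuous under weak convergence. The minimum $D^*$ of $D(T)$ subject to $|\tau(T)|\le\theta$ is therefore attained.

**Disclosure.** Logarithms are in base 2, $H$ is entropy, and $I$ is mutual information. Put $[z]_m=\max(1,\lceil mz\rceil)$ and
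$$I_m(T)=I([T]_m;[Y]_m)\le\min\{\log m,\ I(T;Y)\}.$$

**Remark.** A finite ranking is a special case. Choose an item uniformly, and draw $Y$ and $T$ independently and uniformly from the intervals of length $1/n$ given by its attribute rank and its position. This preserves $D$ and multiplies $\tau$ by $1-1/n$. When $m$ divides $n$, $I_m(r)$ is the mutual information of the table of pages against attribute bins.

## 4 Method

Our lower bound rests on re-ranking inside short windows. A window of length $h$ contains a fraction $h^2$ of all pairs. Suppose it mixes low, middle and high attribute values. We can arrange these classes like non-transitive dice: middle tends to beat low, high beats middle, and low beats high. Each class keeps its mean position, so utility changes by $o(h^2)$. Two of the three comparisons raise $\tau$ and only one lowers it, so $\tau$ gains order $h^2$. An optimum cannot leave such a gain unused.

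To measure unused gains, fix $\Lambda>0$ and define the **defect**
$$\operatorname{def}(T)=\sup_{T'}\big\{\tau(T')-\tau(T)-\Lambda\,|U(T')-U(T)|\big\}\ \ge0,$$
where $T'$ ranges over rankings of the same population.

The **zoom** on an interval $W$ is the triple $(S,Y_W,T_W)$ obtained by conditioning on $T\in W$. Here $T_W$ is $T$ rescaled to $[0,1]$, and $Y_W$ is the attribute percentile within the window. The conditional law of $Y$ has no atoms, so a zoom is again a ranked population. Scores are not rescaled.

**Helix Sort.** Call a population **regular** if $(S,Y)$ has a continuous positive density $p$ on $[0,1]^2$. Let $V$ be an individual's attribute percentile among those with the same score. Then $V$ is uniform and independent of $S$. Writing $\{z\}$ for the fractional part, define for $\gamma\in[0,1]$
$$R_\gamma(z)=\begin{cases}\lfloor z\rfloor,&\{z\}\le\gamma,\\ \lfloor z\rfloor+\dfrac{\{z\}-\gamma}{1-\gamma},&\{z\}>\gamma.\end{cases}$$

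> **Algorithm 1: Helix Sort** (for $\tau(X)<0$)
>
> **Require:** a regular population, pitch $\lambda>0$, strength $\gamma\in[0,1]$.
>
> 1. Give each individual the key $K=V+R_\gamma(S/\lambda+V)$.
> 2. Return the ranking by $K$, with the largest key on top.

At $\gamma=0$ this adds the smooth bonus $2\lambda V$ to each score. At $\gamma=1$ it forms tiers $\lfloor S/\lambda+V\rfloor$ and sorts each tier by $V$. The attribute then sweeps through its whole range once per tier.

## 5 Disclosure by Near-Optimal Rankings

The argument has four steps. Near-optimal rankings have small defect (Lemma 1), and their windows inherit this property (Lemma 2). Zero defect allows only two attribute values per position (Lemma 3). If position also says nothing about score, those values lie on two monotone curves (Lemmas 4 and 5). Finally, at all but boundedly many scales, position within a typical window says almost nothing about the score.

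**Lemma 1** (Near-optimality bounds the defect). *Let $T$ be feasible, with $0\le\varepsilon<\kappa\le D(T)\le D^*+\varepsilon$, and set $\Lambda=4/\kappa$. After possibly replacing $Y$ by $1-Y$, we have $\operatorname{def}(T)\le\Lambda\varepsilon$.*

**Lemma 2** (Windows and limits). *For disjoint intervals $W$ of length $h$,*
$$h^2\sum_W\operatorname{def}(T_W)\le\operatorname{def}(T).$$
*Moreover, the defect is lower semicontinuous under weak convergence of $(S,Y,T)$.*

**Lemma 3** (No three values). *If $\operatorname{def}(T)=0$, then for almost every $t$ the law of $Y$ given $T=t$ is supported on at most two points.*

**Lemma 4** (Two monotone curves). *If $\operatorname{def}(T)=0$ and $S$ is independent of $T$, there are nondecreasing functions $q_-,q_+$ such that $Y\in\{q_-(T),q_+(T)\}$ almost surely.*

**Lemma 5** (Stability). *For every $\Lambda$ and integer $B\ge2$ there is an integer $\ell\ge1$ with the following property. If $N=B^\ell$, $\operatorname{def}(T)\le1/\ell$ and $I([S]_N;[T]_N)\le1/\ell$, then $H([T]_B\mid[Y]_B)\le3$.*

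**Theorem 1** (Two values per position). *If $D^*>0$, then in every optimal ranking, almost every position carries at most two attribute values. The number two cannot be lowered.*

**Theorem 2** (Disclosure law). *For all $\kappa,\eta>0$ there is a constant $C_0$ such that the following holds for every population, every $\theta$ and every $\varepsilon\in(0,1]$.*

*(a) Every feasible $T$ with $\kappa\le D(T)\le D^*+\varepsilon$ satisfies*
$$I_m(T)\ge(1-\eta)\log m-C_0\qquad\text{for all positive integers }m\le1/\varepsilon.$$

*(b) Some feasible $T$ with $D(T)\le D^*+\varepsilon$ satisfies $I(T;Y)\le\log(1/\varepsilon)+2$.*

*Consequently, whenever $D^*>0$,*
$$\inf\{I(T;Y):\ |\tau(T)|\le\theta,\ D(T)\le D^*+\varepsilon\}=(1+o(1))\log\frac1\varepsilon\qquad(\varepsilon\to0),$$
*and every optimal ranking has $I_m(T)/\log m\to1$.*

**Corollary 1** (Finite instances). *On any instance with $n$ items, every feasible ranking with $\kappa\le D(r)\le D_n^*+\varepsilon$ satisfies*
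$$I_m(r)\ge(1-\eta)\log m-C_0\qquad\text{for all }m\le(\varepsilon+2/\sqrt n)^{-1}.$$

The proofs are in Appendix A.

## 6 The Exact Trade-off for Small Corrections

We now ask how much is saved by disclosing the attribute. Consider a regular population, oriented so that $\tau(X)<0$, and let
$$\delta=|\tau(X)|-\theta>0$$
be the required gain in fairness. Asymptotics in this section are along any sequence $\delta\to0$. The density may vary along the sequence, provided it converges uniformly to a positive limit. This covers both mild corrections of a fixed population and exact parity for weakly biased populations.

Let $\rho$ be the density of $S$, let $\sigma$ be its quantile function, and put
$$J=\int\rho(s)^2\,ds=\int\rho(\sigma(t))\,dt.$$
Write $F_t^0$ and $F_t$ for the distribution functions of $Y$ given $X=t$ and given $T=t$. Draw $Y_1,Y_2$ independently from $F_t$ and set $Z_t=|F_t^0(Y_1)-F_t^0(Y_2)|$. The **segregation index** of $T$ is
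$$\omega(T)=\frac1J\int_0^1\rho(\sigma(t))\,\omega_t\,dt,\qquad \omega_t=1-6\,\mathbb E[Z_t(1-Z_t)].$$
It lies in $[0,1]$, by (6) below. It equals 0 when every position has the same attribute mix as in the score ranking, and 1 when position determines the attribute.

**Theorem 3** (Fairness, cost and segregation). *Uniformly over feasible rankings,*
$$D(T)\ge(1-o(1))\,\frac{3\delta^2}{8J\,(4+\omega(T))}.$$
*For every fixed $\gamma\in[0,1]$, Helix Sort with a suitable pitch $\lambda\sim3\delta/(J(4+\gamma^2))$ is feasible, has $\omega\to\gamma^2$, and attains this bound asymptotically.*

*In particular, $D^*\sim3\delta^2/(40J)$. The least cost achievable with $\omega\to0$ is $(5/4+o(1))D^*$.*

For uniform scores, the normalized distance of [1] is $6D$. Its optimal value is then $(9/20+o(1))\delta^2$, whatever the dependence between score and attribute.

**Corollary 2** (Small corrections still disclose). *Fix $\varepsilon>0$. For all sufficiently small $\delta$, every feasible $T$ with $D(T)\le(1+\varepsilon)D^*$ satisfies*
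$$I(T;Y)\ge I(S;Y)+\log\frac1{J\varepsilon}-4.$$
*If $T$ is feasible and $D(T)\sim D^*$, then $\mathbb E\operatorname{Var}(Y\mid T)\to0$.*

The last statement implies that the maximal correlation between position and attribute, the dependence measure of [6], tends to 1. The proofs are in Appendix B.

## 7 Comparison with Fair Bubble Sort

Weighted FBS repeatedly makes the cheapest adjacent swap that improves fairness, breaking ties to the left. Corollary 1 applies to it on instances where it is close to optimal. Ferrara et al. conjectured that it is always within a factor 2 for equally spaced scores. No constant factor holds.

**Proposition 1** (Unbounded ratio). *For infinitely many $n$, there is an instance with equally spaced scores on which weighted FBS costs $\Omega(\sqrt n)\,D_n^*$.*

The proof is in Appendix C.

## 8 Conclusions

Under CPP, accurate optimization of the weighted distance conflicts with keeping position uninformative about the attribute. The conflict arises in every population for which the constraint has a cost, and the asymptotic exchange rate is one bit for one bit. If consecutive ranks are assigned to the same cohort or service tier, it takes the form of segregation. For small corrections there is a simple remedy: a smooth bonus avoids added segregation at 25% extra cost, and no rule does so more cheaply.

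**Limitations.** (i) The constant $C_0$ comes from compactness and is not explicit. (ii) Theorem 3 concerns a known population, and we do not analyze the estimation of $V$ from a sample. (iii) The disclosure results concern the weighted distance and do not affect the unweighted optimality theorem of [1].

## Appendix A: Proofs of Section 5

### A.1 Structural lemmas

**Proof of Lemma 1.** Since $D^*>0$, the score ranking is infeasible. Orient $Y$ so that $\tau(X)<-\theta$. Every ranking with $\tau\ge-\theta$ costs at least $D^*$, because we can mix it with $X$ until $\tau=-\theta$ without raising its cost.

Let $T'$ satisfy $\tau(T')-\tau(T)=4\alpha>0$, and mix $T'$ with weight $\alpha$ of $X$. Two independent draws both come from $T'$ with probability at least $1-2\alpha$. The mixture therefore has correlation at least $\tau(T')-4\alpha\ge-\theta$. By (1),
$$D(T)-\varepsilon\le D^*\le(1-\alpha)D(T')\le(1-\alpha)D(T)+|U(T')-U(T)|.$$
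Thus $\alpha\kappa\le\varepsilon+|U(T')-U(T)|$. Multiplying by $\Lambda=4/\kappa$ proves the claim. ∎

**Proof of Lemma 2.** Choose a new ranking of each zoom, changing its correlation by $g_W$ and its utility by $c_W$. Apply these rankings inside their windows. Only pairs in a common window can change order. The global changes are therefore $h^2\sum g_W$ and $h^2\sum c_W$, so
$$\operatorname{def}(T)\ge h^2\sum_W(g_W-\Lambda|c_W|).$$
Taking suprema gives the first claim.

For the second, let $(S_k,Y_k,T_k)\to(S,Y,T)$ weakly, and let $T'$ be any ranking of $(S,Y)$. By Skorokhod's theorem, we can realize the populations so that $(S_k,Y_k)\to(S,Y)$ almost surely. Draw $T'$ from its conditional law given $(S,Y)$. Then $T'$ is a ranking of each population $(S_k,Y_k)$. By continuity of $\tau$ and $U$,
$$\liminf_k\operatorname{def}(T_k)\ge\tau(T')-\tau(T)-\Lambda|U(T')-U(T)|.$$
Take the supremum over $T'$. ∎

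**Proof of Lemma 3.** Suppose the claim fails. Then two rational thresholds split the attribute into ordered classes $G\in\{1,2,3\}$ that all have positive conditional probability on a set of positions of positive measure. Put
$$p_i(t)=\Pr(G=i\mid T=t),\qquad e_i(t)=\mathbb E[S\,\mathbf 1\{G=i\}\mid T=t].$$
Choose a common Lebesgue point $t_0\in(0,1)$ of these six functions with all $p_i(t_0)>0$. Set $\bar s_i=e_i(t_0)/p_i(t_0)$.

Zoom on $[t_0,t_0+h]$ and reuse the notation for the zoom. Its defect is zero by Lemma 2. As $h\to0$, each $p_i$ tends to a positive constant in $L^1$, and $\|e_i-\bar s_ip_i\|_1\to0$. The class masses $\pi_i$ therefore stay above some $\pi_0>0$, and the antisymmetric matrix
$$A_{ij}=\mathbb E\big[\mathbf 1\{G=i,\tilde G=j\}\operatorname{sgn}(\tilde T-T)\big]$$
tends to zero.

*Constructing the dice.* We claim that any values $A'_{12},A'_{23},A'_{31}\in[-\pi_0^2/9,\pi_0^2/9]$ are realized by a ranking $T'$ that preserves the order within each class.

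Split each class by position into three consecutive parts of equal mass. The $k$th third of the new ranking receives the $k$th part of each class. Pairs in different thirds then contribute zero in total to each $A'_{ij}$. Within the first third, place its members from bottom to top as follows:

> half of class 3, a fraction $u$ of class 1, all of class 2, the rest of class 1, the rest of class 3.

This contributes $(2u-1)\pi_1\pi_2/9$ to $A'_{12}$, and zero to $A'_{23}$ and $A'_{31}$. Treat the other two thirds cyclically, each with its own $u$. This proves the claim.

*The gain.* Let $c=\pi_0^2/18$. For small $h$, we can raise each of $A_{12},A_{23},A_{31}$ by exactly $c$. Pairs from different classes contribute $2(A_{12}+A_{23}-A_{31})$ to $\tau$, so $\tau(T')-\tau(T)=2c$.

The row sums $\sum_jA_{ij}=\mathbb E[\mathbf 1\{G=i\}(1-2T)]$ are unchanged, so each class keeps its mean position. Writing $T'=\varphi_G(T)$, we obtain
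$$U(T')-U(T)=\sum_i\int_0^1\big(e_i(t)-\bar s_ip_i(t)\big)\big(\varphi_i(t)-t\big)\,dt\longrightarrow0.$$
For small $h$ this contradicts zero defect. ∎

**Proof of Lemma 4.** Let $F(\cdot\mid s)$ be the distribution function of $Y$ given $S=s$, and let $q_s$ be its quantile function. Define a ranking $T'$ by giving $(S,Y,T')$ the law of $(S,q_S(T),T)$. Since $S$ and $T$ are independent, this preserves the population. It also has $U(T')=U(T)$, so $\tau(T')\le\tau(T)$.

Set
$$\Phi_s(t,y)=\min\{t,F(y\mid s)\}-\Pr(T\le t,\,Y\le y\mid S=s)\ \ge0.$$
Then $\mathbb E\Phi_S=C_{T'}-C_T$. By (2), this continuous nonnegative function vanishes on the support $\mathcal K$ of $\mu_{T'}$. Hence, for almost every $s$, the function $\Phi_s$ vanishes on a fixed countable dense subset of $\mathcal K$.

Next, $\mu_{T'}$-almost every $(t,y)$ is a limit of points of $\mathcal K$ with second coordinate greater than $y$. Indeed, for any other point there are rationals $t_1<t<t_2$ and $y'>y$ with $\mu_{T'}((t_1,t_2)\times(y,y'))=0$. For fixed rationals such points form a null set, because horizontal lines are null.

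The function $\Phi_s$ is Lipschitz in $t$, uniformly in $y$, and right-continuous in $y$. It follows that $\Phi_s(t,q_s(t))=0$ for almost every $(s,t)$. Since $F(q_s(t)\mid s)\ge t$, this says that, given $S=s$, the event $T\le t$ forces $Y\le q_s(t)$.

Apply this to a countable dense set of such $t$. As $q_s$ has only countably many jumps, we get $Y\le q_S(T)$ almost surely. Both sides are uniform, so they are equal.

Let $q_-(t)$ and $q_+(t)$ be the essential infimum and supremum of $q_S(t)$. Both functions are nondecreasing. They are the extreme points of the support of $Y$ given $T=t$, and by Lemma 3 that support contains no other point. ∎

**Proof of Lemma 5.** Suppose there is a counterexample for every $\ell$, and pass to a weak subsequential limit. Its defect is zero by Lemma 2. By Pinsker's inequality, the law of $([S]_N,[T]_N)/N$ is within $o(1)$ of a product law in total variation. Since $N\to\infty$, the limit has $S$ independent of $T$.

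By Lemma 4, the limit of $(T,Y)$ lies on two nondecreasing graphs. Each meets at most $2B-1$ cells of the $B\times B$ grid. Hence
$$H([T]_B\mid[Y]_B)\le\log(4B)-\log B=2.$$
Grid lines are null, so the cell probabilities converge, and so does this conditional entropy. This contradicts the choice of the counterexamples. ∎

### A.2 Proof of Theorem 1

The first claim follows from Lemma 1 with $\varepsilon=0$ and Lemma 3.

For sharpness, split the attribute range into quarters and let $w=\{4Y\}$. Put $S=(2+w)/3$ on quarters 1 and 2, and $S=w/3$ on quarters 3 and 4. Add a bonus $c\in(0,1/3)$ to quarters 2 and 4, and sort.

This reverses exactly the pairs that are discordant in the score ranking and have score gap below $c$. The resulting correlation lies in $(-1/4,0)$; call it $-\theta$. Every feasible ranking must reverse at least the same mass of discordant pairs, and we have reversed the cheapest ones. Our ranking is therefore optimal. At positions whose key lies in $(c,1/3)$, both quarter 3 and quarter 4 are present. ∎

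### A.3 Proof of Theorem 2

*Lower bound.* If $\varepsilon\ge\kappa$, then $m\le1/\kappa$ and the claim holds by the choice of $C_0$. Otherwise apply Lemma 1; reflecting $Y$ does not change $I_m$. Choose $B$ with $3/\log B\le\eta$, and take $\ell$ and $N=B^\ell$ from Lemma 5.

Let $k=\lfloor\log m/\log B\rfloor$ and $P_j=[T]_{B^j}$. The values of $P_j$ are the windows of level $j$. Call a window *bad* if its zoom fails one of the two hypotheses of Lemma 5. Let $b_j$ be the fraction of bad windows at level $j$.

By Lemma 2, the mean defect at level $j$ is at most $\Lambda\varepsilon B^j$. The sum of these means over $j<k$ is at most $\Lambda\varepsilon m\le\Lambda$.

The mean of $I([S]_N;[T_W]_N)$ at level $j$ is
$$I([S]_N;P_{j+\ell}\mid P_j)=I([S]_N;P_{j+\ell})-I([S]_N;P_j).$$
The sum of these terms telescopes to at most $\ell\log N$. Markov's inequality now gives
$$\sum_{j<k}b_j\le\ell(\Lambda+\ell\log N).\tag{3}$$

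Let $Q_j=[Y_W]_B$, where $W$ is the level-$j$ window containing $T$. Lemma 5 yields
$$H(P_{j+1}\mid P_j,Q_j)\le3+b_j\log B.$$
Given $P_j$, the variable $Q_j$ is a monotone function of $Y$ with fewer than $B$ jumps. It is therefore determined by $(P_j,[Y]_m)$, except on fewer than $B^{j+1}$ values of this pair. Each such value has probability at most $1/m$. Thus
$$H(Q_j\mid P_j,[Y]_m)\le\frac{B^{j+1}}m\log B.$$
The sum of the last two bounds is an upper bound on $H(P_{j+1}\mid P_j,[Y]_m)$.

Finally, a level-$k$ window meets at most $B+1$ of the $m$ pages. The chain rule gives
$$H([T]_m\mid[Y]_m)\le\log(B+1)+3k+\Big(2+\sum_{j<k}b_j\Big)\log B.$$
By (3), this is at most $\eta\log m+C_0$, with $C_0$ depending only on $\kappa$ and $\eta$. Since $H([T]_m)=\log m$, part (a) follows.

*Upper bound.* Put $m=\lceil2/\varepsilon\rceil$. For a ranking $T$, let $\overline T$ redraw the position uniformly within its page $[T]_m$. This changes $\tau$ by at most $1/m$ and $D$ by at most $1/(2m)$. Also $I(\overline T;Y)\le\log m$.

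Let $T^*$ be optimal and put $T_0=\overline{T^*}$. For $\beta\in[-1,1]$, let $T_\beta$ rank by the key $(1-|\beta|)T_0+\beta Y$. The pair $(T_0,Y)$ has a density, so these keys have no atoms and $\tau(\overline{T_\beta})$ is continuous in $\beta$. Its values at the endpoints are $\pm(1-1/m)$. Choose $\beta$ with
$$\tau(\overline{T_\beta})=(1-1/m)\,\tau(T^*).$$
Then $\overline{T_\beta}$ is feasible, and $|\tau(T_\beta)-\tau(T_0)|\le3/m$.

All pairs reversed between $T_0$ and $T_\beta$ move $\tau$ in the same direction. They therefore have probability at most $3/(2m)$ and add at most $3/(4m)$ to the cost. Including the two redraws, $D(\overline{T_\beta})\le D^*+7/(4m)\le D^*+\varepsilon$. Since $m\le3/\varepsilon$, part (b) follows.

The final assertions follow by taking $\kappa=D^*$ and letting $\eta$ be arbitrarily small. ∎

### A.4 Proof of Corollary 1

View the instance as a population, with optimum $T^*$ of cost $D^*$. The ranking $r$ is feasible for this population. By Theorem 2(a), it suffices to prove $D_n^*\le D^*+2/\sqrt n$.

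Give each item an independent key drawn from the law of $T^*$ conditional on that item, and sort to obtain $r'$. Then $\mathbb ED(r')=D^*$ and $|\mathbb E\tau(r')-\tau(T^*)|\le2/n$. Disjoint pairs contribute independently to $\tau(r')$, so its variance is at most $4/n$. The excess $x=(|\tau(r')|-\theta)^+$ therefore has mean at most $2/\sqrt n+2/n$.

While the ranking is infeasible, swap an adjacent pair whose sign agrees with that of $\tau$. Such a pair exists, since otherwise the attribute sequence would be monotone in the opposite direction. Each swap moves $\tau$ by $4/(n(n-1))$, the spacing of its attainable values. As the instance is feasible, this process cannot skip the feasible range.

At most $xn^2/4+1$ swaps are needed, and each costs at most $n^{-2}$. Taking expectations gives the required bound. ∎

## Appendix B: Proofs of Section 6

All error terms below depend only on upper and lower bounds for $p$ and on its modulus of continuity. These are uniform along the sequence.

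### B.1 Proof of Theorem 3

*Lower bound.* We may assume $D(T)\le\delta^2/J$. Since $X$ and $T$ are both uniform, $\mathbb E\int_X^Tc(t)\,dt=0$ for every bounded measurable $c$. Applying this to $\sigma$ and using (1),
$$D(T)=\mathbb E\int_X^T(\sigma(t)-S)\,dt.\tag{4}$$
Here $S=\sigma(X)$ and $\sigma'$ is bounded below. Hence $\mathbb E(T-X)^2\to0$, and $C_T-C_X\to0$ uniformly.

Let $g_t=F_t+F_t^0-c(t)$, where $c(t)$ centers $g_t$ under the law $F_t^0$. Note that $|g_t|\le2$. Since $C_T(t,y)=\int_0^tF_u(y)\,du$, identity (2) gives
$$\frac\delta4\le\frac{\tau(T)-\tau(X)}4=\mathbb E\int_X^Tg_t(Y)\,dt.$$
Combining this with (4), for any $\lambda>0$,
$$\frac{\lambda\delta}4-D(T)\le\int_0^1\mathbb E\Big[\big(\mathbf 1\{X\le t\}-\mathbf 1\{T\le t\}\big)\big(\lambda g_t(Y)-\sigma(t)+S\big)\Big]dt.$$

Fix $t$ and $Y=y$, and put $z=\sigma(t)-S$. The first factor lies in $\{0,1\}$ when $z\ge0$, and in $\{0,-1\}$ otherwise. The product can thus be positive only for $z$ between $0$ and $\lambda g_t(y)$, where it is at most $|\lambda g_t(y)-z|$. Its integral against $p(s,y)\,ds$ is at most $\frac12\lambda^2g_t(y)^2\,(p(\sigma(t),y)+o(1))$ as $\lambda\to0$. Therefore
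$$\frac{\lambda\delta}4-D(T)\le\frac{\lambda^2}2\int_0^1\rho(\sigma(t))\operatorname{Var}_t(F_t+F_t^0)\,dt+o(\lambda^2),\tag{5}$$
where $\operatorname{Var}_t$ is taken under $Y\sim F_t^0$.

Write $F_t+F_t^0=2F_t^0+\Delta_t$. The variable $v=F_t^0(Y)$ is uniform, so the first summand has variance $1/3$.

The function $\Delta_t$ is the average of $\mathbf 1\{v\ge v_1\}-v$ over $v_1=F_t^0(Y_1)$ with $Y_1\sim F_t$. Each of these functions has variance $1/12$. Two of them, with $|v_1-v_2|=z$, differ by an indicator of variance $z(1-z)$. Their covariance is thus $1/12-z(1-z)/2$, and
$$\operatorname{Var}_t(\Delta_t)=\omega_t/12.\tag{6}$$

The cross term in the integral in (5) is
$$4\iint p(\sigma(t),y)\big(F_t^0(y)-\tfrac12\big)\Delta_t(y)\,dt\,dy.$$
We have $|\Delta_t|\le1$, and $\int_0^t\Delta_u(y)\,du=(C_T-C_X)(t,y)\to0$ uniformly. Approximating the continuous weight by step functions of $t$ shows that the cross term is $o(1)$.

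Thus (5) becomes
$$D(T)\ge\frac{\lambda\delta}4-\frac{\lambda^2J}{24}\big(4+\omega(T)+o(1)\big).$$
Taking $\lambda=3\delta/(J(4+\omega(T)))$ proves the lower bound.

*Cost and fairness of Helix Sort.* Write $R=R_\gamma$ and $z=S/\lambda+V$. Since $|\lambda K-S|\le2\lambda$, only pairs with score gap $O(\lambda)$ are reversed.

Take two individuals, labeled so that $w=V-\tilde V>0$. The first has the lower score when $\tilde z>z-w$. It has the higher key when $R(\tilde z)<R(z)+w$, which holds in particular for all $\tilde z\le z$. So every reversal favors the larger $V$. A reversal occurs exactly when $\tilde z$ lies in the interval starting at $z-w$ of length
$$L=(2-\gamma)w+\xi,\qquad \xi=\begin{cases}\gamma-\{z\},&\{z\}\le\gamma,\\ \gamma\,\mathbf 1\big[\{R(z)\}+w>1\big],&\{z\}>\gamma.\end{cases}$$

As $\lambda\to0$, the phase $\{z\}$ becomes uniform and independent of $(S,V,\tilde V)$. In this limit,
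$$\mathbb E[\xi\mid w]=\frac{\gamma^2}2+\gamma(1-\gamma)w,\qquad \mathbb E[\xi^2\mid w]=\frac{\gamma^3}3+\gamma^2(1-\gamma)w.$$
Using $\mathbb Ew=1/3$ and $\mathbb Ew^2=1/6$, we find
$$\mathbb EL=\mathbb EL^2=\frac{4+\gamma^2}6.$$

Along the reversal interval, the score gap runs from $0$ to $\lambda L$. The density of $\tilde S$ there is $\rho(S)+o(1)$, unless $S$ is within $O(\lambda)$ of an endpoint. Recall also that $\mathbb E\rho(S)=J$.

Fix $\zeta>0$. For small $\lambda$, uniform continuity shows that a reversed pair with $w>\zeta$ has $Y>\tilde Y$. Reversed pairs with $w\le\zeta$ have probability $O(\zeta\lambda)$. As $\zeta$ is arbitrary,
$$\tau(T)-\tau(X)\sim2\lambda J\,\mathbb EL=\frac{\lambda J(4+\gamma^2)}3,\qquad D(T)\sim\frac{\lambda^2J}4\,\mathbb EL^2=\frac{\lambda^2J(4+\gamma^2)}{24}.$$
At each $\lambda>0$, the key is atomless and almost surely continuous in $\lambda$. Hence $\tau(T)$ is continuous in $\lambda$, and some $\lambda\sim3\delta/(J(4+\gamma^2))$ gives $\tau(T)=-\theta$ exactly. Its cost is asymptotic to $3\delta^2/(8J(4+\gamma^2))$.

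*Segregation of Helix Sort.* The map $R$ sends Lebesgue measure to $(1-\gamma)$ times Lebesgue measure plus mass $\gamma$ at each integer. If the score density were constant on the line, then given $K$, the variable $V$ would equal $\{K\}$ with probability $\gamma$ and be uniform otherwise.

Given $K$, the score is confined to an interval of length $O(\lambda)$, on which $\rho$ is constant up to a factor $1+o(1)$. The same description therefore holds up to $o(1)$ in total variation, apart from an $O(\lambda)$ fraction of positions at the two ends.

Moreover $|\sigma(T)-S|=O(\lambda)$, so $F_T^0(Y)=V+o(1)$. If at least one of two independent variables in $[0,1]$ is uniform, their distance $Z$ satisfies $\mathbb E[Z(1-Z)]=1/6$. Hence $\mathbb E[Z_t(1-Z_t)]\to(1-\gamma^2)/6$ away from the ends, and $\omega(T)\to\gamma^2$.

The last assertions of the theorem follow from $\omega\le1$ and the cases $\gamma=1$ and $\gamma=0$. ∎

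### B.2 Proof of Corollary 2

Theorem 3 gives $4+\omega(T)\ge5/(1+\varepsilon)-o(1)$, so $1-\omega(T)\le5\varepsilon$ for small $\delta$.

Let $f$ be the density of $(X,Y)$. By (4), $T-X\to0$ in probability. Therefore
$$I(T;Y)=\int\mathrm{KL}(F_t\|F_t^0)\,dt+\mathbb E\log f(T,Y)=\int\mathrm{KL}(F_t\|F_t^0)\,dt+I(S;Y)+o(1).$$
By data processing, $\mathrm{KL}(F_t\|F_t^0)$ is at least the divergence of $(F_t^0(Y_1)-F_t^0(Y_2))\bmod1$ from the uniform law. Apply the variational formula for divergence to the test function $-6\beta z(1-z)$, using $\int_0^1e^{-6\beta z(1-z)}dz\le2/(3\beta)$. Optimizing over $\beta>0$ gives
$$\mathrm{KL}(F_t\|F_t^0)\ge\log\frac3{2e(1-\omega_t)}.$$
Since $\int\log\rho(\sigma(t))\,dt=\int\rho\log\rho\ge0$, Jensen's inequality yields
$$\int\log(1-\omega_t)\,dt\le\log\int\rho(\sigma(t))(1-\omega_t)\,dt\le\log(5J\varepsilon).$$
The first claim follows because $\log(10e/3)<4$.

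If $D(T)\sim D^*$, then $\omega(T)\to1$. So $Z_t(1-Z_t)\to0$ in probability for a uniformly random $t$. The variable $F_T^0(Y)$ is asymptotically uniform, so $Z_t$ cannot accumulate mass at 1. Hence $Z_t\to0$ in probability. As $f$ is bounded below, $\mathbb E(Y_1-Y_2)^2=2\,\mathbb E\operatorname{Var}(Y\mid T)\to0$. ∎

## Appendix C: Proof of Section 7

**Proof of Proposition 1.** Let $N\ge4$ be a power of two and $n=2N$. Measure costs in units of the score spacing. The initial order is
$$u_N,\dots,u_1,v_1,\dots,v_N.$$
Call the indices $2,4,8,\dots,N$ *special*. Set $a(v_i)=N+i$ for special $i$, and $a(v_i)=N+1-i$ otherwise. Set $a(u_i)=-a(v_i)$. Adding a constant makes all attributes positive.

Every pair across the two halves is ascending in the attribute. A pair within a half is ascending exactly when its larger index is special. Let $M<4N$ be the number of ascending pairs within halves. Ascending pairs then outnumber descending pairs by $N+2M$. With $\theta=N/\binom n2$, FBS swaps exactly $M$ ascending pairs.

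*FBS never swaps across the center.* Before each swap, let $x$ be the least special index such that $u_x$ or $v_x$ has not yet passed all lower-indexed items of its half. This index never decreases. Assume inductively that all earlier swaps were within halves and cost at most $x-1$.

An item of index above $x$ can pass one of index at most $x$ only at cost at least $x$. The items of index at most $x$ therefore still occupy the innermost $x$ positions of each half. By minimality of $x$, both central items have index at least $x/2$. There are two cases.

- If $u_x$ has not finished, it offers a swap of cost at most $x-1$ to the left of the center. The central swap costs at least $x-1$, so the tie rule prevents its selection.
- If $u_x$ has finished, the central swap costs at least $x+x/2-1\ge x$, while $v_x$ offers a swap of cost at most $x-1$.

In both cases the next swap is within a half and costs at most $x-1$, which completes the induction. FBS thus reverses all $M$ ascending pairs within the halves. The pairs involving $u_N$ or $v_N$ alone cost $N(N-1)$.

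*A cheaper ranking.* Put $b=\lceil\sqrt M\rceil\le N$. Start to exchange the innermost $b$ items of the two halves by adjacent swaps, and stop after $M$ swaps. The result is feasible and costs at most $2bM=O(N^{3/2})$. The ratio is therefore $\Omega(\sqrt n)$. ∎
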